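# Stepwise Internalization Learns Parity from Logarithmically Many Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

Stepwise internalization trains a transformer with a chain of thought (CoT) and then deletes the reasoning tokens one at a time. A recent analysis shows that this curriculum teaches $k$-parity on $d$ bits to a one-layer multi-head softmax model. It uses a very large polynomial number of samples, an inverse-polynomial step size, and an elaborate stopping rule. We prove sharper guarantees for the same model and curriculum. Ordinary gradient descent (GD) with step size one succeeds from a single set of $O(k^4\log d)$ samples. For a fixed number of heads and fixed accuracy, it takes $\tilde O(d)$ updates, which is optimal up to logarithms. With a small weight decay, $O(\log d)$ samples suffice in polynomial time for every $k\le d$, and every schedule with sufficiently long stages works. This sample size is optimal among all learners when $k<d$. The proofs show that all heads share one empirical drift for each input bit, so sampling error cancels from the competition between them.

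## 1 Introduction

Intermediate reasoning tokens make hard tasks easier for language models (Wei et al., 2022), but each token costs a forward pass. Deng et al. (2024) proposed to use these tokens only during training, shortening the chain until the model answers immediately. A basic question is how much data this process needs.

Parity makes the question precise. Anonymous (2026) proved that GD internalizes the prefix-product chain in a one-layer multi-head softmax model, with one head recruited per stage. Their stated parameters, which they did not optimize, are a step size of at most $d^{-4480}$ and more than $d^{8960}$ fresh samples per stage. Polynomial sample size is built into that proof, which approximates the population dynamics to inverse-polynomial accuracy. Deletions are also timed by several simultaneous tests on the attention table. Yet a complete chain identifies the secret from about $\log d$ examples.

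We close this gap. Our contributions are as follows:

- **Ordinary GD.** We obtain the earlier conclusion with step size one, a single threshold test, and $O(k^4\log d)$ samples in total. For $k=O(\log d)$, $O(\log d)$ samples suffice in polynomial time (Theorem 1).
- **GD with weight decay.** For every $k\le d$, $O(\log d)$ samples and polynomially many updates suffice, with no stopping rule (Theorem 2).
- **Lower bounds.** Every learner needs $\Omega(\log d)$ samples when $k<d$, and $\Omega(k\log(d/k))$ without CoT. GD with step size at most one needs $\Omega(d)$ updates when there are at most $d/6$ heads. With many heads, our initial sink bias is nearly the smallest possible (Propositions 1–3).

## 2 Related work

**Learning parity with CoT.** Kim & Suzuki (2025) learn a tree-structured chain from $d^{2+\nu}$ samples, for fixed $\nu>0$. Wen et al. (2025) learn the prefix chain from $\tilde O(d)$ samples when $k$ is nearly linear in $d$. Both models generate the chain at inference.

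**CoT internalization.** Huang et al. (2026) train a gated model of depth $\log_2k$ using rounded updates and $d^{2+\nu}$ samples per stage. Tsilivis et al. (2026) treat one-token deletion for linear attention, with rounding between stages. Our closest predecessor is Anonymous (2026), whose model we adopt unchanged. We also borrow their reciprocal-odds coordinates, their expansion near a correct assignment, the factor-two advantage of the missing bit, and the idea of tracking gaps between idle heads. Table 1 compares the sample bounds.

**Training dynamics.** We follow one integrated drift per input bit. Similar quantities govern coordinate activation in diagonal linear networks (Berthier, 2023; Pesme & Flammarion, 2023). The new points here are that this drift is shared by all heads on any sample, that it remains valid through recruitment, and that weight decay restores the conditions for the next recruitment.

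Table 1: Sample sizes in training guarantees for parity. The last three rows use the same model.

| Result | Samples | Update | End of a stage | CoT at inference |
|---|---|---|---|---|
| Kim & Suzuki (2025) | $d^{2+\nu}$ | approximate GD | – | yes |
| Wen et al. (2025) | $\tilde O(d)$ | SGD | – | yes |
| Huang et al. (2026) | $d^{2+\nu}$ per stage | GD with rounding | after one update | no |
| Anonymous (2026) | $\mathrm{poly}(d)$ per stage | GD | several attention tests | no |
| Theorem 1 | $O(k^4\log d)$ in total | GD | one threshold | no |
| Theorem 2 | $O(\log d)$ in total | GD with weight decay | any sufficiently late time | no |

## 3 Preliminaries

**Notation.** We write $[d]=\{1,\dots,d\}$ and $\hat{\mathbb E}$ for the average over the current batch. Implied constants are absolute, and $\tilde O$ hides logarithmic factors. Throughout, $2\le k\le H\le d$, where $H$ is the number of heads.

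### 3.1 Task settings

The secret is a tuple $(t_1,\dots,t_k)$ of distinct elements of $[d]$. For $x\in\{\pm1\}^d$, define

$$z_0=1,\qquad z_s=z_{s-1}x_{t_s},\qquad y=z_k. \tag{1}$$

**Curriculum.** We number the stages $s=1,\dots,k$. In stage $s$, the tokens $z_1,\dots,z_{s-1}$ have been deleted. Row $j\in\{0,\dots,k-s\}$ predicts $z_{s+j}$ from a beginning-of-sequence (BOS) token $x_0=1$, the input $x$, and the true tokens $z_s,\dots,z_{s+j-1}$. Thus row 0 predicts $z_s$ without seeing any CoT token. We call $1,\dots,d$ the *raw keys*.

**Data.** Each stage uses a fixed batch. The batches may be fresh or all the same.

**Definition 1 (Balanced batch).** A batch is *$\kappa$-balanced* if $|\hat{\mathbb E}\prod_{b\in I}x_b|\le\kappa$ for every $I\subseteq[d]$ with $1\le|I|\le3$.

### 3.2 Model

**Attention and readout.** Each row has its own trainable logits and multiplies the outputs of $H$ softmax heads. Head $h$ has a fixed BOS logit $\log\Lambda_h$. On row 0,

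$$p_{h0}=\frac{\Lambda_h}{\Lambda_h+\sum_{c=1}^de^{w_{hc}}},\qquad p_{hb}=\frac{e^{w_{hb}}}{\Lambda_h+\sum_{c=1}^de^{w_{hc}}},\qquad u_h=\sum_{b=0}^dp_{hb}x_b,\qquad f=\prod_{h=1}^Hu_h. \tag{2}$$

**Training objective.** The loss $\mathcal L^{(s)}$ is half the mean squared error, summed over the rows active in stage $s$.

**Algorithm 1 (Stepwise internalization).** Set all trainable logits $W$ to zero. For $s=1,\dots,k$, repeat

$$W\leftarrow W-\eta\big(\nabla\mathcal L^{(s)}(W)+\lambda W\big) \tag{3}$$

until the stage ends. Return $f$.

Ordinary GD is the case $\lambda=0$. Rows share no parameters and see true tokens, so row 0 evolves on its own. With $U_{-h}=\prod_{h'\ne h}u_{h'}$, its update is

$$w_{hb}^+=(1-\eta\lambda)w_{hb}-\eta p_{hb}a_{hb},\qquad a_{hb}=\hat{\mathbb E}\big[(f-z_s)U_{-h}(x_b-u_h)\big],\qquad |a_{hb}|\le4. \tag{4}$$

**Definition 2 (Success).** Training *succeeds with error $\epsilon$* if:

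1. At the end of stage $s$, head $s$ gives more than half its attention to $t_s$, and every head $h>s$ gives more than half to BOS.
2. Head $s$ keeps more than half its attention on $t_s$ throughout all later stages.
3. The final predictor satisfies $\max_x|f(x)-y(x)|\le\epsilon$.

## 4 Main results

### 4.1 Internalization

Label the heads by increasing scale $\Lambda_h$. We call the scales *$g$-separated* if

$$\Lambda_1\ge Hg,\qquad \Lambda_{h+1}-\Lambda_h\ge g\quad(h<H). \tag{5}$$

A raw key is *free* if no head on row 0 gives it more than half its attention. In both theorems, $C$ is a sufficiently large absolute constant.

**Theorem 1 (Ordinary GD).** *Let $\lambda=0$, $\eta,\epsilon\in(0,1]$, and $\gamma\in[1/k,1]$. Put*

$$R_s=\frac{C\Lambda_H}{\gamma}(1+\gamma)^s,\qquad g=Cdk\log R_k. \tag{6}$$

*Suppose the scales are $g$-separated and every batch is $(\gamma^2/C)$-balanced. End stage $s<k$ as soon as $p_{H0}/p_{Hb}\ge R_s$ for some free key $b$. Run stage $k$ for $\lceil(2R_k+32dH\epsilon^{-2})/\eta\rceil$ updates. Then, for every secret, Algorithm 1 succeeds with error $\epsilon$. The total number of updates is*

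$$O\left(\frac1\eta\Big(\frac{kR_k^2\log d}{d}+\frac{dH}{\epsilon^2}\Big)\right).$$

For $\gamma=1/k$ and large $d$, this covers every initialization allowed in Theorem 1 of Anonymous (2026). The update is theirs, and the rule for ending a stage is simpler. Weight decay removes that rule and also removes $k$ from the sample size.

**Theorem 2 (GD with weight decay).** *Let $d\ge C$, $\eta\in(0,1]$, and $0<\lambda\le\Lambda_H^{-7}$. Suppose the scales are $(Cd\log\Lambda_H)$-separated and every batch is $(1/C)$-balanced. Let the stages have arbitrary lengths of at least $7\log(1/\lambda)/(\eta\lambda)$ updates. Then, for every secret, Algorithm 1 succeeds with error $\lambda^{1/3}$.*

Both theorems are deterministic. Random data gives the following bounds.

**Corollary 1 (Sample and update counts).** *Take $\eta=1$ and reuse one batch of $n$ independent uniform inputs in all stages. Let $C'$ be a sufficiently large absolute constant. In each case below, with probability at least $1-\delta$, training succeeds with error $\epsilon$ for all secrets simultaneously.*

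*(a) In Theorem 1, take $\Lambda_h=C'(H+h)dk(\log d+\gamma k)$. Then $n=O(\gamma^{-4}\log(d/\delta))$ samples and $O(e^{2\gamma k}dH^2k^5\log^3d+dH\epsilon^{-2})$ updates suffice.*

*(b) In Theorem 2, take $\Lambda_h=C'(H+h)d\log d$ and $\lambda=\min\{\Lambda_H^{-7},\epsilon^3\}$. Then $n=O(\log(d/\delta))$ samples and $\tilde O((dH)^7+\epsilon^{-3})$ updates per stage suffice.*

In (a), $\gamma=1/k$ gives $O(k^4\log(d/\delta))$ samples. The choice $\gamma=1$ gives $O(\log(d/\delta))$ samples, and the time is polynomial when $k=O(\log d)$.

### 4.2 Optimality and end-to-end training

**Proposition 1 (Sample lower bounds).** *Let the secret be uniformly random and independent of the $n$ training inputs. Consider any learner that must return a predictor with the correct sign on the whole cube.*

*(a) Given complete chains, it fails with probability at least $1/8$ if $k<d$ and $n\le\log_2d-1$.*

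*(b) Given final answers only, it succeeds with probability at most $2^n/\binom dk$.*

Thus the sample size in Corollary 1(b) is optimal up to a constant factor for fixed $\delta<1/8$. At $k=\lfloor d/2\rfloor$, internalization uses $O(\log d)$ examples, whereas every end-to-end learner needs $\Omega(d)$.

**Proposition 2 (Update lower bound).** *Let $H\le d/6$ and $\eta,\lambda\in[0,1]$. For any positive scales, batches, and schedule, $\max_x|f(x)-y(x)|>1/2$ during the first $d/22$ updates.*

For fixed $k$, $H$, and $\epsilon\le1/2$, Corollary 1(a) matches this up to a factor $O(\log^3d)$.

### 4.3 Initialization

Call an input *typical* if each sign occurs in it at least $d/3$ times. A uniform input is typical with probability at least $1-2e^{-d/18}$.

**Proposition 3 (A sink bias is needed).** *Let $\eta,\lambda\in[0,1]$ and $\Xi=d(H-1)/(5(\Lambda_H+d))$. If all training inputs are typical, then during the first $e^{\Xi}/8$ updates, $|f(x)|\le e^{-\Xi}$ for every typical $x$.*

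When $H/\log d\to\infty$, polynomial training therefore requires $\Lambda_H=\Omega(dH/\log d)$. Corollary 1(b) uses $\Lambda_H=O(dH\log d)$. The argument quantifies the small-gradient obstruction in Proposition 3 of Anonymous (2026).

## 5 Proof overview

### 5.1 A shared gradient signal

We describe attention by *margins*. An idle head has a margin $p_{h0}/p_{hb}$ on each raw key $b$. A head recruited to $b$ has the single margin $p_{hb}/p_{h0}$. If $z$ is the current target, a gradient step changes every large margin on key $b$ by approximately $\eta\Gamma_b$, where

$$\Gamma_b=\hat{\mathbb E}[(z-f)f(1-x_b)].$$

This approximation holds sample by sample. Sampling error can change $\Gamma_b$, but it changes it equally for all heads. A small gap between two heads therefore survives a much larger sampling error.

### 5.2 Head recruitment

After a deletion, margins on the missing key fall at speed about two, and all others fall at speed about one. The leading head reaches the missing key first if every margin on another key exceeds half of its own margin, with some slack. Its switch from BOS to that key takes constant time. All margins then rise.

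### 5.3 Convergence across curriculum stages

Without weight decay, a key learned from level $R_{s-1}$ ends up at most about $R_{s-1}/2$ behind the free keys. Raising the level by a factor $1+\gamma$ gives slack of order $\gamma R_s$. Sampling errors sum to $O(\kappa R_s/\gamma)$, so $\kappa\le\gamma^2/C$ suffices.

With weight decay, each stage approaches a stationary point, where errors from earlier stages no longer matter. The stationarity equations put all margins within a factor $20/11<2$ of each other. They also separate the idle heads according to their BOS logits. These are the conditions for the next recruitment.

## 6 Conclusion

With weight decay, stepwise internalization in this model uses no more data, up to a constant factor, than the best learner with access to the full chain. Ordinary GD does the same in polynomial time when $k=O(\log d)$. We do not know whether its factor $k^4$ can be removed for larger $k$. The update bound in Theorem 2 is still a high-degree polynomial. Our results are theoretical and concern the attention-table model with fixed BOS logits and a fixed product readout.

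## A Coordinates and conventions

All quantities refer to row 0, and $\eta\le1$. *Time* means $\eta$ times the number of updates. We choose absolute constants in the order $c_0,C_1,C$. Implied constants do not depend on $C_1$ or $C$.

Put $X_{hb}=p_{h0}/p_{hb}=\Lambda_he^{-w_{hb}}$. *Configuration $s$* is the following description of a parameter table.

- A head $h>s$ is *idle* and has anchor $\pi(h)=0$. For every $b\in[d]$ it has a margin $V_{hb}=X_{hb}$. Set $\ell_{hb}=\log(V_{hb}/\Lambda_h)=-w_{hb}$ and $\tau_h=0$.
- A head $h\le s$ is *recruited* and has anchor $\pi(h)=t_h$. Its only margin is $V_{ht_h}=1/X_{ht_h}$. Set $\ell_{ht_h}=\log(V_{ht_h}\Lambda_h)=w_{ht_h}$. Its other raw coordinates are *tails*, and $\tau_h=\sum_{b\in[d]\setminus\{t_h\}}1/X_{hb}$.

Let $\mathcal M_s$ be the set of pairs $\mu=(h,b)$ that have a margin, and let $S=\sum_{\mu\in\mathcal M_s}1/V_\mu$. Write $\sigma_h$ for the part of this sum from head $h$, and $S_b$ for the part from key $b$. Let $Q$ be the minimum of $\Lambda_1$ and all tail values $X_{hb}$. Then $\tau:=\max_h\tau_h\le d/Q$.

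For the current target $z$, define

$$\rho=\hat{\mathbb E}|f-z|\le2,\qquad \Gamma_b=\hat{\mathbb E}[(z-f)f(1-x_b)].$$

Note that $|\Gamma_b|\le2\rho$. The *potential* $P_b$ is the sum of $\eta\Gamma_b$ over all preceding updates, including those in earlier stages.

Write $x_{\pi(h)}u_h=1-\theta_h$ and $q_{hb}=p_{hb}/p_{h\pi(h)}$. With sums over $b\in\{0,\dots,d\}\setminus\{\pi(h)\}$,

$$\theta_h=\frac{J_h}{1+M_h},\qquad J_h=\sum_bq_{hb}(1-x_bx_{\pi(h)}),\qquad M_h=\sum_bq_{hb}=(1+\tau_h)\sigma_h. \tag{7}$$

If $S,\tau\le1$, then $0\le\theta_h\le4\sigma_h$. Telescoping $E:=1-z_sf=1-\prod_h(1-\theta_h)$ gives, for every input,

$$0\le E\le4S,\qquad E=\sum_{(h,b)\in\mathcal M_s}\frac{1-x_b}{V_{hb}}+O(S(S+\tau)). \tag{8}$$

## B Single-stage convergence analysis

### B.1 Drift estimates

**Lemma 1 (Shared drift).** *Suppose $\tau\le1$. On any batch, every $\mu=(h,b)\in\mathcal M_s$ satisfies*

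$$\log V_\mu^+=\log V_\mu+\eta\Big(\frac{A_\mu}{V_\mu}-\lambda\ell_\mu\Big),\qquad|A_\mu|\le8, \tag{9}$$

*where $A_\mu=p_{h0}a_{hb}$ for idle heads and $A_\mu=-V_\mu p_{hb}a_{hb}$ for recruited heads. If also $S\le1$, then*

$$A_\mu=\Gamma_b+O(\rho(\sigma_h+\tau_h)). \tag{10}$$

*If moreover $\lambda V_\mu|\ell_\mu|\le1$, then*

$$V_\mu^+-V_\mu=\eta\Gamma_b+O\big(\eta\rho(\sigma_h+\tau_h)+\eta\lambda V_\mu|\ell_\mu|\big). \tag{11}$$

*Proof.* The identity in (9) restates (4). For an idle head, $|A_\mu|\le4$. For a recruited head, $|x_b-u_h|\le2p_{h0}(1+\tau_h)$ and $V_\mu p_{hb}p_{h0}=p_{hb}^2$, so $|A_\mu|\le8$.

By (7), $U_{-h}=x_{\pi(h)}f+O(\sigma_h)$ and $p_{h\pi(h)}=1-O(\sigma_h)$. For an idle head, substituting $x_b-u_h=x_b-1+O(\sigma_h)$ into (4) gives (10). For a recruited head, $x_b-u_h=p_{h0}(x_b-1+O(\tau_h))$. Hence

$$A_\mu=p_{hb}^2\,\hat{\mathbb E}\big[(z-f)(x_bf+O(\sigma_h))(x_b-1+O(\tau_h))\big],$$

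and (10) follows from $x_b(x_b-1)=1-x_b$.

For (11), exponentiate (9). The second-order remainder is $O(\eta^2(A_\mu^2+(\lambda V_\mu\ell_\mu)^2)/V_\mu)$. It is covered by the stated error because $A_\mu=O(\rho)$ and $1/V_\mu\le\sigma_h\le1$. □

**Lemma 2 (Signal).** *In configuration $s$, suppose $S,\tau\le1$ and the batch is $\kappa$-balanced.*

*(a) If the target is $z_sx_t$ for a raw key $t$, then $\Gamma_b=-1-\mathbf 1\{b=t\}+O(\kappa+S)$.*

*(b) If the target is $z_s$, then $\rho\le4S$ and $\Gamma_b=S+S_b+O((\kappa+\tau+S)S)$. Every tail satisfies $a_{hb}=S+O((\kappa+\tau+S)S)$.*

*Proof.* Balance gives $\hat{\mathbb E}[(1-x_b)(1-x_c)]=1+\mathbf 1\{b=c\}+O(\kappa)$. In (a), equation (8) gives $(z-f)f=x_t-1+O(S)$. In (b), we have $\rho=\hat{\mathbb E}E$ and $(z-f)f=E(1-E)$, and we substitute (8).

For a tail, $z_sU_{-h}=x_{t_h}+O(S)$ and $u_h=x_{t_h}+O(S)$. Thus $a_{hb}=\hat{\mathbb E}[E(1-x_{t_h}x_b)]+O(S^2)$. Since $b\ne t_h$, balance gives $\hat{\mathbb E}[(1-x_c)(1-x_{t_h}x_b)]=1+O(\kappa)$ for every raw key $c$. Substitute (8) again. □

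Fix $c_0\le1/16$ so that, whenever $\kappa,\tau,S\le c_0$, Lemmas 1 and 2 give

$$|A_{hb}+1+\mathbf 1\{b=t\}|\le1/4\quad\text{in case (a)}, \tag{12}$$

$$S/2\le A_\mu\le3S\ \text{ and }\ a_{hb}\ge0\text{ for all tails}\quad\text{in case (b)}. \tag{13}$$

**Lemma 3 (Tails).** *If $\eta\lambda\le1$, then $Q^+\ge Q-4\eta\max_{h\le s}\sigma_h$, where an empty maximum is zero. If all tails have $a_{hb}\ge0$, then $Q^+\ge Q$.*

*Proof.* For a tail, (4) gives

$$X_{hb}^+=X_{hb}^{1-\eta\lambda}\Lambda_h^{\eta\lambda}e^{\eta p_{h0}a_{hb}/X_{hb}}\ge Q\big(1+\eta p_{h0}a_{hb}/X_{hb}\big).$$

Now use $Q\le X_{hb}$, $p_{h0}\le\sigma_h$, and $|a_{hb}|\le4$. □

### B.2 Head competition

**Lemma 4 (Recruitment).** *Describe the start of stage $s$ in configuration $s-1$. Put $t=t_s$, $Z=V_{st}$, and $Q_0=Q$. Let $B\ge\Lambda_H$ bound all margins, and put $\omega=(d+\lambda B^2)\log B$. Suppose that, for some $\beta\in(0,1/2]$,*

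- *(H1) every margin on a key $b\ne t$ is at least $(1/2+\beta)Z$;*
- *(H2) $V_{ht}\ge Z+C_1\omega$ for $h>s$;*
- *(H3) $\beta Z\ge C_1H\omega$, $Q_0\ge C_1d/\beta$, and $\kappa\le\beta/C_1$.*

*Within time $2Z$, training on $z_s$ reaches an iterate, called the capture, at which configuration $s$ satisfies*

$$S\le c_0/2,\qquad Q\ge\min\{Q_0-O(1/\beta),\,\beta Z/2\}\ge d/c_0. \tag{14}$$

*The changes from the start of the stage to the capture are*

$$\Delta P_b=-\tfrac12(1+\mathbf 1\{b=t\})Z+O(\kappa Z+H\omega), \tag{15}$$

$$\Delta V_{hb}=\Delta P_b+O\big(\omega+\mathbf 1\{h<s\}\,dZ/Q_0\big)\qquad((h,b)\in\mathcal M_s). \tag{16}$$

*Here final margins are measured in configuration $s$. Up to the capture, every head $h\ne s$ keeps more than half its attention on its anchor, and its margins exceed their initial values by at most $O(1)$.*

*Proof.* By (H3), $B\ge\Lambda_1\ge C_1$, $\omega\ge d$, and $\lambda B\log B\le\omega/Z\le1/C_1$. A margin in $[1/B,2B]$ has $|\ell_\mu|\le3\log B$. In this range, both $\lambda V_\mu|\ell_\mu|$ and $\lambda|\ell_\mu|$ are therefore at most $6/C_1$. Put $K=4/c_0$ and $\zeta=S-1/V_{st}$.

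**Before the crossing.** We claim that the following bounds hold up to and including the first iterate with $V_{st}\le K$:

$$V_{hb}\ge\tfrac34\beta Z\ \ (b\ne t),\qquad V_{ht}\ge V_{st}+\tfrac12C_1\omega\ \ (h>s),\qquad Q\ge Q_0-6/\beta. \tag{17}$$

They hold initially. Suppose they hold at iterates $0,\dots,m-1$, and that $V_{st}>K$ there. At these iterates,

$$\zeta\le\frac{4dH}{3\beta Z}+\frac{2H}{C_1\omega}\le\frac4{C_1},\qquad S\le c_0,\qquad\tau\le\frac{2d}{Q_0}\le c_0.$$

Apply (9) and (12) successively. Each $\log V_\mu$ falls by between $\eta/(2V_\mu)$ and $3\eta/V_\mu$ per update, and $V_{st}$ falls by at least $\eta$. All margins thus remain in $[1,B]$ through iterate $m$, and the elapsed time $D=\eta m$ is at most $Z$. Telescoping the logarithms gives $\sum\eta/V_\mu\le2\log B$, where the sum is over updates. Hence $\sum\eta\sigma_h\le2\omega$ and $\sum\eta S\le2H\omega$.

Summing Lemma 2(a) now gives

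$$\Delta P_b=-(1+\mathbf 1\{b=t\})D+O(\kappa Z+H\omega).$$

Summing (11) gives (16) on this interval for every pair in $\mathcal M_{s-1}$. Weight decay contributes $O(D\lambda B\log B)=O(\omega)$.

All these error terms are $O(\beta Z/C_1)$. Since $V_{st}>0$, we get $D\le Z/2+O(\beta Z/C_1)$. With (H1), this proves the first bound in (17) at iterate $m$. The second follows from (H2), because $V_{ht}-V_{st}$ has changed by $O(\omega)$. By Lemma 3, $Q$ has lost at most $16D/(3\beta Z)\le6/\beta$, which proves the third.

Consequently $V_{st}$ reaches $[K-3,K]$ within time $Z$. At that iterate, $D=Z/2+O(\kappa Z+H\omega)$.

**The crossing.** Continue until $X_{st}\le1/K$ or a further time $D_0=1+8(K+1)^3\log K$ has passed. The other margins start at least $C_1/2$. By (9) and Lemma 3, each update changes them by $O(\eta)$ and lowers $Q$ by at most $O(\eta)$. For large $C_1$, induction keeps these margins between $2/3$ and $2$ times their values at the start of the crossing. It also keeps $\tau\le1$ and $\zeta\le6/C_1$.

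Put $r=p_{st}$. Then $U_{-s}=z_{s-1}+O(\zeta)$ and $u_s-x_t=(1-r)(1-x_t)+O(\zeta)$. Therefore

$$a_{st}=-(1-r)^2\,\hat{\mathbb E}(1-x_t)^2+O(\zeta).$$

While $1/K<X_{st}\le K$, we have $r\ge1/(2K+1)$ and $1-r\ge1/(K+1)$. Also $\hat{\mathbb E}(1-x_t)^2\ge2-2\kappa$. For large $C_1$, each update therefore lowers $\log X_{st}$ by at least $\eta/(4(K+1)^3)$ and at most $5$. Within time $D_0$ we reach $1/X_{st}\in[K,e^5K]$. This is the capture, and the total time is at most $Z+D_0\le2Z$.

In configuration $s$, we now have $S\le1/K+\zeta\le c_0/2$. The new tails are at least $\beta Z/2$, which gives (14). During the crossing, the potentials and the other margins change by $O(1)$. The margin of $(s,t)$ is $O(1)$ both before the crossing and after its redefinition. This proves (15) and (16). Finally, every head $h\ne s$ has off-anchor attention at most $2\zeta<1/2$ throughout. □

### B.3 Sharpening

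Both lemmas below start at the capture in stage $s$ and use configuration $s$.

**Lemma 5 (Ordinary GD).** *If $\lambda=0$, then $S$ decreases, $Q$ does not decrease, and*

$$\tfrac12\eta S\le V_\mu^+-V_\mu\le4\eta S,\qquad\log V_\mu^+-\log V_\mu\ge\frac{\eta S}{2V_\mu}. \tag{18}$$

*After $m\ge1$ updates, $S\le\sqrt{2dH/(\eta m)}$.*

*Proof.* Equations (9) and (13) give (18), since $\eta A_\mu/V_\mu\le3c_0^2$. Together with Lemma 3, this preserves $S,d/Q\le c_0$, so the bounds hold at every update. They also give $1/V_\mu-1/V_\mu^+\ge\eta S/(4V_\mu^2)$. By Cauchy–Schwarz, $S-S^+\ge\eta S^3/(4dH)$. Thus $(S^+)^{-2}\ge S^{-2}+\eta/(2dH)$. □

**Lemma 6 (Weight decay).** *Under the hypotheses of Theorem 2, put*

$$L=\log(1/\lambda),\qquad v=(4\lambda L)^{-1/2},\qquad F(w)=\tfrac12\hat{\mathbb E}(f-z_s)^2+\tfrac\lambda2\|w\|_2^2.$$

*From time $v^2+6L/\lambda+2$ after the capture until the stage ends, all margins are at least $v/2$, $S,d/Q\le c_0$, and $\|\nabla F\|_2\le\lambda^2$.*

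*Proof.* Here and in Lemma 8, $o(1)$ is uniform as $\lambda\to0$. It is small because $\lambda\le C^{-7}$. We use $dH\le\Lambda_H\le\lambda^{-1/7}$.

**The margins become large.** Suppose $S,d/Q\le c_0$, so that (13) holds and $Q^+\ge Q$. If $V_\mu\le v$, then

$$\lambda\ell_\mu\le\lambda L\le\frac1{4V_\mu^2},\qquad\frac{A_\mu}{V_\mu}\ge\frac1{2V_\mu^2}.$$

By (9), $(V_\mu^+)^2\ge V_\mu^2+\eta/2$. If instead $V_\mu>v$, then

$$\log V_\mu^+\ge(1-\eta\lambda)\log v-\eta\lambda\log\Lambda_H\ge\log v-\lambda L,$$

so $V_\mu^+\ge v/2$. Hence $\min\{V_\mu,v/2\}$ never decreases, and $S\le c_0/2+2dH/v\le c_0$ persists. After time $v^2+1$, the iterates stay in the set

$$\Omega=\{w:\text{all margins are at least }v/2\text{ and all tails have }X_{hb}\ge d/c_0\}.$$

This set is convex, since each constraint bounds one logit. On it, $S\le2dH/v\le\lambda^{5/14-o(1)}$, so $S^3=o(\lambda)$.

**The regularized loss is strongly convex on $\Omega$.** Let primes denote derivatives along a unit direction in $w$. Each $q_{hb}$ in (7) is the exponential of an affine function with slope of magnitude at most $2$. Thus $J_h$, $M_h$, and their first two derivatives are $O(\sigma_h)$, and $J_h''\ge0$. It follows that $\theta_h'=O(\sigma_h)$ and $\theta_h''=J_h''+O(\sigma_h^2)$. Therefore

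$$E'=O(S),\qquad E''=\sum_hJ_h''+O(S^2).$$

Since $0\le E\le4S$, the second derivative $F''=\lambda+\hat{\mathbb E}[(E')^2+EE'']$ lies between $\lambda-O(S^3)$ and $\lambda+O(S^2)$. The Hessian on $\Omega$ thus has spectrum in $[\lambda/2,1]$.

Integrating the Hessian along one update gives $\|\nabla F(w^+)\|_2\le(1-\eta\lambda/2)\|\nabla F(w)\|_2$. By (4) and the zero initialization, $\lambda|w_{hb}|\le4$ always holds. So $\|\nabla F\|_2\le8\sqrt{dH}\le1/\lambda$ on entering $\Omega$. Another $\lceil6L/(\eta\lambda)\rceil$ updates reduce this to $\lambda^2$. □

## C Persistence across deletion stages

### C.1 Ordinary GD

Write $Z_s$ for the value of $Z$ at the start of stage $s$.

**Lemma 7 (Conditions at stage entry).** *Under the hypotheses of Theorem 1, every stage $s$ starts with (H1)–(H3) satisfied for $B=R_k^2$. One may take $\beta=1/2$ for $s=1$ and $\beta=\gamma/8$ afterward. At that time $\beta Z_s\ge\Lambda_1/2$, and $Z_s$ and all $X_{Hb}$ with $b$ free are at most $R_{s-1}+1$. Each stage $s<k$ takes time at most $2R_s+3R_s^2/(d-s)$.*

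*Proof.* In this proof, put $L=\log R_k$ and $\alpha=\gamma^2/C$. Then $\omega=2dL$. Equations (5) and (6), with $\gamma\ge1/k$, give

$$\kappa\le\alpha,\qquad\frac d{\Lambda_1}\le\alpha,\qquad dHL\le\alpha R_0,\qquad\Lambda_H=\frac{\gamma R_0}C,\qquad\alpha\sum_{j\le s}R_j\le\frac{2\gamma R_s}C. \tag{19}$$

Initially $V_{hb}=\Lambda_h$ and $Q=\Lambda_1$, so the entry conditions hold for stage 1. Assume they hold for stages $1,\dots,s$, where $s<k$.

**Length of a stage.** Fix $j\le s$. Head $H$ stays idle in stage $j$. Up to the capture, Lemma 4 gives $X_{Hb}\le R_{j-1}+O(1)<R_j$ for every free key. The stage therefore does not end early.

After the capture, the free keys are exactly $[d]\setminus\{t_1,\dots,t_j\}$. Until the threshold is met, head $H$ alone gives $S\ge(d-j)/R_j$. By (18), the threshold is eventually met, with overshoot at most $1$. Summing (18) over the sharpening updates gives $\sum\eta S\le3R_j$. This proves the time bound.

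Every margin grows by at most $O(R_j)$ in stage $j$. All margins therefore stay below $\Lambda_H+O(kR_k)\le B$. Telescoping the logarithmic bound in (18) over the sharpening updates now gives

$$\sum\eta S\sigma_h\le4dL,\qquad\sum\eta S^2\le4dHL\le4\alpha R_0. \tag{20}$$

**Tails.** By (14) and Lemma 5, at every stage entry and every sharpening iterate so far,

$$Q\ge\Lambda_1/4-O(k/\gamma)\ge\Lambda_1/8.$$

In particular, $\tau\le d/Q\le8\alpha$.

**Margins follow the potentials.** Initially $V_{hb}-\Lambda_h-P_b=0$. By (16), (11), and (20), this quantity changes in stage $j$ by $O(dL)$ for an idle head, and by $O(dL+\alpha R_j)$ for a recruited head. At every sharpening iterate through the end of stage $s$, we obtain

$$|V_{hb}-\Lambda_h-P_b|\le g/4\quad\text{for idle }h, \tag{21}$$

$$V_{hb}=P_b+O(\gamma R_s/C)\quad\text{for every margin}. \tag{22}$$

**No key falls too far behind.** Let $b$ be a free key that ends stage $s$, and let $c$ be any raw key. Then $b\notin\{t_1,\dots,t_s\}$. We follow $\Pi=\max\{P_b-P_c,\Lambda_H\}$ from initialization.

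By (15), from the start of stage $j$ to its capture, $\Pi$ increases by at most

$$\tfrac12Z_j\mathbf 1\{c=t_j\}+O(\alpha R_j).$$

Now consider a sharpening update. If $P_b-P_c\le\Lambda_H/2$, then $\Pi$ is unchanged, since $|\Gamma_b-\Gamma_c|\le8$. Otherwise $P_b-P_c>g/2$, and (21) gives $V_{hb}\ge V_{hc}$ for every idle head. Only idle heads have margins on $b$, so $S_b\le S_c$. Lemma 2(b) then gives

$$\Gamma_b-\Gamma_c\le O((\alpha+S)S).$$

By (20) and $\sum\eta S\le3R_j$, sharpening in stage $j$ raises $\Pi$ by at most $O(\alpha R_j)$.

The equality $c=t_j$ holds for at most one $j$. Summing over stages and using (19) yields

$$P_b-P_c\le\tfrac12R_{s-1}+O(\gamma R_s/C).$$

**The next stage.** At the end of stage $s$, we have $V_{Hb}\ge R_s$. By (22), every margin is at least

$$R_s-\tfrac12R_{s-1}-O(\gamma R_s/C)\ \ge\ \big(\tfrac12+\tfrac\gamma4-O(\gamma/C)\big)R_s\ \ge\ \big(\tfrac12+\tfrac\gamma8\big)(R_s+1).$$

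By (21), the margins of consecutive idle heads on any key increase by at least $g/2\ge C_1\omega$. This proves (H2). It also gives $Z_{s+1}\le X_{H,t_{s+1}}\le R_s+1$, so (H1) holds with $\beta=\gamma/8$. Finally,

$$\beta Z_{s+1}\ge\gamma R_0/16\ge\Lambda_1\ge C_1H\omega,\qquad Q\ge\frac d{8\alpha}\ge\frac{C_1d}\beta,\qquad\kappa\le\frac\beta{C_1}.$$

This proves (H3) and completes the induction. □

### C.2 Weight decay

**Lemma 8 (Stationarity restores the entry conditions).** *Under the hypotheses of Theorem 2, consider an iterate satisfying the conclusion of Lemma 6. Then $4S\le\lambda^{1/3}$ and all margins are at most $1/\lambda$. If $s<k$, this iterate satisfies (H1)–(H3) for stage $s+1$ with $\beta=1/20$.*

*Proof.* Use $L$ and $v$ from Lemma 6. For a tail, $p_{hb}a_{hb}+\lambda w_{hb}\le\lambda^2$ and $a_{hb}\ge0$. Thus $w_{hb}\le\lambda$, which gives $Q\ge\Lambda_1/2$. For a margin, the gradient bound and (9) give

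$$V_\mu(\ell_\mu+O(\lambda))=A_\mu/\lambda. \tag{23}$$

**Size of the margins.** We have $\ell_\mu\ge\log(v/2)-L/7\ge L/3$. By (13) and (23), $V_\mu\le1/\lambda$, and hence $\ell_\mu\le2L$. It follows that $V_\mu=\Theta(S/(\lambda L))$. Let $N=|\mathcal M_s|\le dH\le\lambda^{-1/7}$. Summing reciprocals gives

$$S=\Theta(\sqrt{N\lambda L}),\qquad V_\mu=\Theta(V_*),\qquad V_*=\sqrt{N/(\lambda L)}. \tag{24}$$

In particular, $4S\le\lambda^{3/7-o(1)}\le\lambda^{1/3}$.

**Ratios between margins.** Suppose $s<k$. Each key carries at most $2(H-s)$ margins, while $N\ge d(H-s)$. By (24), $S_b=O(S/d)$. Each of $\kappa$, $\tau$, $S$, and $1/d$ is $O(1/C)$. Lemmas 1 and 2 therefore give $A_\mu=(1+O(1/C))S$.

Since $\log V_*\ge(1/2-o(1))L$, equation (23) gives, for any two margins,

$$\frac{V_\mu}{V_{\mu'}}\ge(1-O(1/C))\frac{\log V_*-L/7-O(1)}{\log V_*+L/7+O(1)}\ge\frac59-O(1/C)-o(1)\ge\frac{11}{20}.$$

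This proves (H1).

**Gaps between heads.** Put $t=t_{s+1}$ and $Z=V_{s+1,t}$. For $h>s+1$, put $V=V_{ht}$. By (10), $A_{ht}-A_{s+1,t}=O(S^2)$, with no term involving $\kappa$. Let $\phi(r)=r\log(r/\Lambda_{s+1})$. Subtracting two instances of (23) and using (24) gives

$$\phi(V)-\phi(Z)=V\log(\Lambda_h/\Lambda_{s+1})+O(NL).$$

The logarithm is at least $1/\Lambda_H\ge\lambda^{1/7}$. The right side is therefore at least $\lambda^{-5/14+o(1)}$. On $[v/2,1/\lambda]$ we have $0<\phi'\le2L$, so $V-Z\ge\lambda^{-1/4}$.

Let $B$ be the largest margin. Then $\Lambda_H\le v/2\le B\le1/\lambda$ and $B=O(V_*)$. Hence

$$\omega=O(dL+N)\le\lambda^{-1/7-o(1)},$$

which proves (H2). Finally, (H3) follows from $Z\ge\lambda^{-1/2+o(1)}$, $H\omega\le\lambda^{-2/7-o(1)}$, $Q\ge\Lambda_1/2$, and $\kappa\le1/C$. □

## D Proofs of the internalization guarantees

*Proof of Theorem 1.* By Lemma 7, Lemma 4 applies in every stage. Lemmas 4 and 5 give the first two requirements of Definition 2, since off-anchor attention during sharpening is at most $2S<1/2$.

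The last capture takes time at most $2(R_{k-1}+1)\le2R_k$. At least $32dH/(\eta\epsilon^2)$ updates remain, so Lemma 5 gives $S\le\epsilon/4$. By (8), the uniform error is at most $\epsilon$. The update count follows from Lemma 7, $R_k\ge d$, and $\sum_{s=1}^{k-1}(d-s)^{-1}=O(k\log d/d)$. □

*Proof of Theorem 2.* At initialization, take $B=\Lambda_H$ and $\beta=1/2$. Then $\omega\le2d\log\Lambda_H$, and (H1)–(H3) follow from the hypotheses.

Suppose a stage starts with (H1)–(H3) and $Z\le1/\lambda$. Lemmas 4 and 6 together take time at most

$$2Z+v^2+6L/\lambda+2\le7L/\lambda,\qquad L=\log(1/\lambda).$$

Their conclusions persist until the stage ends, so Lemma 8 supplies the same conditions for the next stage. The assignments are preserved by Lemma 4 and by the bound $S\le c_0$ throughout sharpening. In the last stage, (8) and Lemma 8 bound the uniform error by $4S\le\lambda^{1/3}$. □

*Proof of Corollary 1.* The mean of $n$ independent uniform signs exceeds $\kappa$ in absolute value with probability at most $2e^{-n\kappa^2/2}$ (Hoeffding, 1963). Definition 1 involves at most $d^3$ such means. Thus $n\ge2\kappa^{-2}\log(2d^3/\delta)$ gives a $\kappa$-balanced batch with probability at least $1-\delta$. This event does not depend on the secret.

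In (a), $\log R_k=O(\log d+\gamma k+\log(CC'))$. In (b), $\log\Lambda_H=O(\log d+\log C')$. The separation conditions therefore hold for large $C'$. With the constants fixed, (a) has $R_k=O(e^{\gamma k}dHk^2\log d)$ and (b) has $\Lambda_H=O(dH\log d)$. Substituting gives the update counts. □

## E Lower bounds

*Proof of Proposition 1.* Condition on the inputs and the learner's randomness. A predictor has the correct sign everywhere for at most one secret set $\mathcal A=\{t_1,\dots,t_k\}$. With final answers only, there are at most $2^n$ possible outputs. This proves (b).

For (a), call two distinct raw keys *twins* if they agree on all training inputs. At most $2^n\le d/2$ keys have no twin. Let $\mathcal A'$ be the smaller of $\mathcal A$ and its complement, taking $\mathcal A$ in a tie. Choose $a$ uniformly from $\mathcal A'$. Then $a$ is uniform on $[d]$, so it has a twin with probability at least $1/2$. Given $a$, a fixed twin lies outside $\mathcal A'$ with probability $(d-|\mathcal A'|)/(d-1)\ge1/2$. Hence $\mathcal A$ splits a class of twins with probability at least $1/4$.

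The chains reveal exactly the class of each $t_i$, so they determine whether a class is split. The posterior distribution is invariant under permutations within classes. When a class is split, every possible secret set therefore has a different, equally likely alternative. The learner then fails with conditional probability at least $1/2$. □

*Proof of Proposition 2.* While $\|w\|_\infty\le1/2$, every raw key has $p_{hb}\le e/d$. By (4), an update raises $\|w\|_\infty$ by at most $4e/d$. Since $4e/22<1/2$, these bounds hold during the first $d/22$ updates. Flipping $x_{t_1}$ changes $y$ by $2$, but changes $f$ by at most $2\sum_hp_{ht_1}\le2eH/d<1$. The error exceeds $1/2$ at one of the two inputs. □

*Proof of Proposition 3.* While $\|w\|_\infty\le1/2$, every raw key has $p_{hb}\ge1/(e(\Lambda_H+d))$. On a typical input, this gives

$$|u_h|\le1-\frac{2d}{3e(\Lambda_H+d)}\le1-\frac d{5(\Lambda_H+d)}.$$

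Thus $|f|\le|U_{-h}|\le e^{-\Xi}$. All training inputs are typical, so (4) raises $\|w\|_\infty$ by at most $4e^{-\Xi}$ per update. The bound $\|w\|_\infty\le1/2$ therefore holds during the first $e^\Xi/8$ updates. □
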